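# Undecidability of linear convergence and of termination for a self-adaptive method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Postolache and Liou proved that a self-adaptive method for the split feasibility problem converges strongly to the minimum norm solution, unless its stopping test ends the run. We show that this theorem cannot be supplemented by an effective criterion for linear convergence or for termination. For every constant rational relaxation parameter in $(0,2)$, we construct two finite-dimensional problems with rational polyhedral data on which the method, run in exact arithmetic, simulates a counter machine. For the first problem and any admissible anchoring weights, it is undecidable from the starting point whether convergence is linear. For the second problem and the weights $1/(n+2)$, it is undecidable whether the method converges to the minimum norm solution or stops at another solution, and the stopping index has no computable bound. Both simulations work on open sets of starting points. On a class of problems containing both examples, the two questions become decidable if the self-adaptive step is replaced by a rational constant step $\tau<1/\|A\|^2$.

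**MSC:** 47J25; 65K05; 90C25; 03D35

**Keywords:** split feasibility problem; self-adaptive method; Polyak step-size; minimum-norm; undecidability

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator $A$ lies in another. Its standard solver is Byrne's $CQ$ algorithm [2], whose step-size is chosen from an estimate of $\|A\|$. López *et al.* [3] removed the need for this estimate by using a step-size of Polyak's type [4], computed from the current residual.

Yao, Postolache and Liou [5] combined this self-adaptive step with a viscosity term and proved strong convergence. In the simplest case, the iterates are pulled towards the origin and the limit is the minimum norm solution. Their result leaves two questions open. First, it gives no speed of convergence. Second, the algorithm stops when it meets any solution, while the convergence proof concerns runs that never stop. One would like to know when convergence is linear, and when the run ends at a solution that does not have minimum norm.

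Several related results are known for the step without the viscosity term. Wang *et al.* [6] proved linear convergence under bounded linear regularity. He *et al.* [7] showed that the known worst-case rates for the Polyak step are tight, and that their extremal trajectory is unstable for relaxation parameters in $(0,2)$. Orabona and D'Orazio [8] found instability and cycles when the optimal value is underestimated. Adaptive gradient steps on quadratics have also been studied as dynamical systems, and can behave chaotically [9, 10]. None of these results excludes a criterion that answers the two questions for each given problem and starting point.

On the side of computability, Neumann [11] ruled out computable rates for fixed point iterations of general computable nonexpansive maps. Piecewise affine maps can simulate Turing machines [12, 13], and we borrow from that literature the idea of storing unbounded memory in small coordinates. Online gradient descent with changing losses can carry out polynomial-space computations [14], and replicator dynamics in games is Turing complete [15]. We know of no earlier undecidability result for a standard gradient method applied to one convex, piecewise quadratic function with rational coefficients.

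In this paper, we prove that both questions are undecidable for the method of [5]. Each is undecidable for one fixed polyhedral SFP, with the starting point as the only input. We also prove that both are decidable for a short constant step, so the obstruction comes from the step-size rule.

## 2 Framework and preliminary results

Let $C\subset\mathbb R^d$ and $Q\subset\mathbb R^{d'}$ be closed and convex, and let $A$ be a $d'\times d$ matrix. The SFP is to find $x\in C$ with $Ax\in Q$. Put

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$

**Algorithm 2.1** [5, Algorithm 3.2] Choose $x_0\in C$. If $\nabla f(x_n)=0$, stop. Otherwise set

$$x_{n+1}=P_C\Big[(1-\alpha_n)\Big(x_n-\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n)\Big)\Big].$$

Call $\{\alpha_n\}\subset(0,1)$ *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that the SFP is consistent, $\{\alpha_n\}$ is admissible, $\rho_n\in(0,2)$ and $\inf\rho_n(2-\rho_n)>0$. Then every infinite run converges to the minimum norm solution [5, Theorem 3.2]. Algorithm 2.1 is a special case of the viscosity method [5, Algorithm 3.1], so our negative results apply to that method too. We shall compare it with the following one.

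**Algorithm 2.2** Proceed as in Algorithm 2.1, with $\rho_nf(x_n)/\|\nabla f(x_n)\|^2$ replaced by a constant $\tau>0$.

From now on, $C=\mathbb R^d$ and $\rho_n=\rho\in(0,2)$ is rational. We write

$$\theta=\rho/2,\qquad q=1-\theta,\qquad Tx=x-\frac{\rho f(x)}{\|\nabla f(x)\|^2}\nabla f(x).$$

Convergence to $z$ is *linear* if $\limsup\|x_n-z\|^{1/n}<1$. A polyhedron is *rational* if it is given by finitely many rational linear inequalities. For rational polyhedral data and rational weights, each iteration and each stopping test can be performed exactly.

Suppose that $Q$ is a cone, with polar cone $Q^\circ$. Then $I-P_Q=P_{Q^\circ}$ by Moreau's decomposition [16]. Moreover, $T$ is positively homogeneous and $2f(x)=\langle\nabla f(x),x\rangle$. Hence, if $\nabla f(x)=Hx\ne0$ for a matrix $H$, then

$$Tx=x-\theta\frac{\langle Hx,x\rangle}{\|Hx\|^2}Hx. \tag{1}$$

In particular, $Tx=x-\theta\Pi x$ when $H$ is a positive multiple of an orthogonal projection $\Pi$.

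A *two-counter machine* has two counters with values in $\{0,1,2,\dots\}$ and finitely many labels, including a starting label and a halting label $\star$. Each label other than $\star$ carries one instruction of one of two kinds.

- An *increment* adds one to a specified counter and jumps to a specified label.
- A *test* examines a specified counter. If the counter is zero, it jumps to one label. Otherwise it subtracts one and jumps to another.

The first lemma is Minsky's theorem, together with a property of his construction that we need.

**Lemma 2.1** [17, Chapter 14] *There is a two-counter machine such that*

(i) *the set $\mathcal K$ of all $k$ for which it halts from the counter values $(k,0)$ is undecidable;*

(ii) *no instruction jumps to its own label;*

(iii) *in any part of such a run during which no test finds a given counter equal to zero, all increments of that counter precede all its decrements.*

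*Proof* Take a register machine with an undecidable halting set, and store its registers as the exponents in a product $L$ of prime powers. For a prime $p$, an instruction either multiplies $L$ by $p$, or divides $L$ by $p$ if possible and branches accordingly.

Keep $L$ in the first counter. To perform an instruction, empty this counter, building $\lfloor L/p\rfloor$ in the second counter and recording the remainder in the label. Then empty the second counter, adding $p^2$, $1$ or $p$ to the first for each unit, and add the constant determined by the remainder. This gives (i) and (iii). Alternating between two copies of the program gives (ii). $\square$

We fix this machine and the set $\mathcal K$.

The next lemma glues prescribed quadratic forms into the function $f$ of one SFP. A *piece* is a triple $(H,c,X)$, where $H$ is a rational symmetric matrix, $c\ne0$ is a rational vector, $X\subset\mathbb R^d$ is compact, and

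$$\langle c,x\rangle^2\le\langle Hx,x\rangle\quad\text{for all }x\in\mathbb R^d. \tag{2}$$

Each piece is declared to be of one of two kinds.

- A *regular* piece has $\langle c,x\rangle>0$ on $X$. Its *slopes* are the vectors $Hx/\langle c,x\rangle$ with $x\in X$.
- A *flat* piece has $H=cc^*$. Its only slope is $c$.

**Lemma 2.2** *Let $(H_j,c_j,X_j)$ be finitely many pieces. Suppose that, for every $j$,*

$$\langle a,x\rangle<\langle c_j,x\rangle\quad\text{for all }x\in X_j\text{ and all slopes }a\text{ of the other pieces.} \tag{3}$$

*Then there are a rational matrix $A$ and a rational polyhedral cone $Q$ such that, in a neighbourhood of each $X_j$, we have $\nabla f(x)=H_jx$ if the piece is regular, and $\nabla f(x)=\max\{\langle c_j,x\rangle,0\}\,c_j$ if it is flat.*

*Proof* Since (3) is strict, we may replace each $X_j$ by a small compact neighbourhood. It then suffices to prove the formulas on $X_j$.

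Give $V_j=\operatorname{ran}H_j$ the inner product $(u,v)_j=\langle H_j^+u,v\rangle$, where $H_j^+$ is the pseudoinverse. By (2), $c_j\in V_j$ and $(c_j,c_j)_j\le1$. Put $t_j(v)=(c_j,v)_j$. Then $t_j(H_jx)=\langle c_j,x\rangle$, so $t_j=1$ on the slopes of piece $j$.

Choose a rational polytope $\Delta_j\subset\{v\in V_j:t_j(v)=1\}$ that contains these slopes and is close to their convex hull. By compactness, we can make these choices, and choose a rational $\omega\in(0,1)$, so that

$$\langle a,x\rangle<\omega\langle c_j,x\rangle\qquad(x\in X_j,\ a\in\Delta_i,\ i\ne j). \tag{4}$$

On the external direct sum $V=\bigoplus_jV_j$, define

$$[u,v]=\sum_j(u_j,v_j)_j+\omega\sum_{i\ne j}t_i(u_i)t_j(v_j).$$

Since $t_j(v_j)^2\le(v_j,v_j)_j$, we have $[v,v]\ge(1-\omega)\sum_j(v_j,v_j)_j$. Thus $[\cdot,\cdot]$ is an inner product. Let $A:\mathbb R^d\to V$ be the adjoint of $v\mapsto\sum_jv_j$, let $Z=\prod_j\operatorname{cone}\Delta_j$, and let $Q=Z^\circ$. Then $\nabla f(x)=A^*P_ZAx$.

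Take $x\in X_j$ with $\langle c_j,x\rangle>0$. Let $v\in Z$ have $j$th component $H_jx$ and all other components zero. For $u\in Z$, (4) gives

$$[Ax-v,u]=\sum_{i\ne j}\big(\langle x,u_i\rangle-\omega\langle c_j,x\rangle t_i(u_i)\big)\le0,$$

with equality for $u=v$. Hence $P_ZAx=v$ and $\nabla f(x)=H_jx$. If the piece is flat and $\langle c_j,x\rangle\le0$, then (4) gives $[Ax,u]\le0$ on $Z$, so $\nabla f(x)=0$.

Finally, diagonalize $[\cdot,\cdot]$ over $\mathbb Q$ and write each diagonal entry as a sum of four rational squares. This gives a rational isometry $\iota$ of $V$ into a standard Euclidean space. Replacing $A$ by $\iota A$ and $Q$ by $(\iota Z)^\circ$ does not change $f$. $\square$

The last lemma is needed only for Algorithm 2.2. Let $\mathcal S$ be the class of self-maps $S$ of Euclidean spaces with two properties: $S$ is the gradient of a convex $C^1$ function, and the space is covered by finitely many polyhedral cones $\Omega$ on each of which $S$ equals a symmetric positive definite linear map $S_\Omega$.

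If $S\in\mathcal S$ and $v$ is any point, then

$$S(v+w)=Sv+S'_vw\quad\text{for all small }w, \tag{5}$$

where $S'_v$ equals $S_\Omega$ on the tangent cone at $v$ of each $\Omega\ni v$. By (5) and homogeneity, $S'_v\in\mathcal S$. The proof below combines the monotonicity argument for nonlinear power methods [18] with a gradient inequality of Polyak-Łojasiewicz type.

**Lemma 2.3** *Let $S\in\mathcal S$ and $y_{n+1}=Sy_n$. There are finitely many vectors $v_j$ and numbers $r_j>0$ such that $y_n=\sum_jr_j^nv_j$ for all large $n$.*

*Proof* We use induction on the dimension. We may assume $y_0\ne0$, so that every $y_n\ne0$.

By homogeneity, $S=\nabla\Phi$ with $\Phi(x)=\frac12\langle Sx,x\rangle$. Convexity gives $t\langle Sx,w\rangle\le\Phi(x)+t^2\Phi(w)$ for $t>0$, and hence $\langle Sx,w\rangle\le2\sqrt{\Phi(x)\Phi(w)}$. Put $a_n=\|y_n\|^2$ and $b_n=2\Phi(y_n)=\langle y_{n+1},y_n\rangle$. The Cauchy-Schwarz inequality and the preceding bound yield

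$$\frac{b_n}{a_n}\le\frac{a_{n+1}}{b_n}\le\frac{b_{n+1}}{a_{n+1}}.$$

These ratios are bounded, so they increase to a limit $r>0$. Replacing $S$ by $S/r$ and $y_n$ by $y_n/r^n$, we may assume $r=1$. Then $\|y_{n+1}\|/\|y_n\|\to1$, and $\Psi(y)=\frac12\|y\|^2-\Phi(y)$ is nonnegative along the orbit.

By convexity of $\Phi$,

$$\Psi(y_{n+1})\le\Psi(y_n)-\tfrac12\|y_{n+1}-y_n\|^2.$$

On each $\Omega$ we have $\Psi(y)=\frac12\langle(I-S_\Omega)y,y\rangle$. Diagonalizing the finitely many matrices $I-S_\Omega$ gives a constant $B$ with $\Psi(y)\le B\|y-Sy\|^2$ for all $y$. Therefore $\Psi(y_n)$ and $\|y_{n+1}-y_n\|$ decay geometrically, and $y_n$ converges linearly to a fixed point $v$. Since $\|y_{n+1}\|/\|y_n\|\to1$, we have $v\ne0$.

By (5), $y_n-v$ is eventually an orbit of $S'_v$. Each $S_\Omega$ with $v\in\Omega$ is symmetric and fixes $v$, so $S'_v$ preserves $\langle\cdot,v\rangle$. Since $y_n-v\to0$, this orbit lies in $v^\perp$. The restriction of $S'_v$ to $v^\perp$ belongs to $\mathcal S$, and the induction hypothesis applies. $\square$

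## 3 Main results

In both constructions, each label $s$ is represented by a vector $e_s$ in a subspace $E\sub\mathbb R^d$. The counters are represented by the coordinates $y_1,y_2$ along two standard basis vectors $b_1,b_2\perp E$. A transition from one label to another is called a *move*.

To a move from $s$ we attach a vector $G\in E$, not parallel to $e_s$, such that

$$\|G\|^2=\theta M,\qquad\text{where }M=\langle G,e_s\rangle. \tag{6}$$

Then $v=e_s-G/\theta$ is nonzero and orthogonal to $G$. Let $P$ be the orthogonal projection onto $E\cap v^\perp$. We have

$$\theta Pe_s=G,\qquad \langle G,x\rangle^2\le\theta M\|Px\|^2. \tag{7}$$

The first theorem concerns the speed of convergence. Put $\pi_n=\prod_{j<n}(1-\alpha_j)$.

**Theorem 3.1** *Let $\rho\in(0,2)$ be rational. There are a rational matrix $A$, a rational polyhedral cone $Q$, a number $\varepsilon>0$ and a computable sequence of rational points $x^{(k)}$ with the following property. Take any $\{\alpha_n\}\subset[0,1)$, and any $x_0$ whose coordinates differ from those of $x^{(k)}$ by relative errors less than $\varepsilon$. Then Algorithm 2.1 never stops, and*

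(a) *if $k\notin\mathcal K$, then $\|x_n\|/(\pi_nq^{n/2})$ stays between two positive constants;*

(b) *if $k\in\mathcal K$, then $\|x_n\|/\pi_n$ has a positive limit.*

*Proof* Since $Q$ will be a cone, the minimum norm solution is $0$, and $x_n=\pi_nw_n$ with $w_{n+1}=Tw_n$.

*Step 1. The labels.* Choose a rational $\mu_1\in(\sqrt q,1)$ and put

$$\mu_2=\frac q{\mu_1},\qquad g=\frac{\mu_1+\mu_2}{(1-\mu_1)(1-\mu_2)}.$$

Then $\mu_1$ and $\mu_2$ are the roots of

$$(1+g)\mu^2-(1+q)g\mu+q(1+g)=0. \tag{8}$$

Split each increment, and each of the two outcomes of each test, into two moves through a new intermediate label.

Write $g=g_1/g_2$ with positive integers $g_1,g_2$. Add unused labels until their total number is $N=g_2l(g_1l+2)$ for some positive integer $l$. Then $1+Ng=(g_1l+1)^2$. In $E=\mathbb R^N$, let $e_u$ be the $u$th standard basis vector plus $(g_1l/N)(1,\dots,1)$. These vectors form a rational basis, and

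$$\langle e_u,e_{u'}\rangle=\delta_{uu'}+g.$$

Put $o=N^{-1}\sum_ue_u$ and $\sigma(x)=\langle o,x\rangle/\|o\|^2$. Then $\sigma(e_u)=\sigma(o)=1$.

For a move from $s$ to $t$, set $G=e_s-\mu e_t$. Here $\mu=\mu_1$ for the first move of an instruction, and $\mu=\mu_2$ for the second. Then

$$M=1+g(1-\mu),\qquad \langle G,e_u\rangle\le M-1\quad(u\ne s).$$

Since $\|G\|^2=1+\mu^2+g(1-\mu)^2$, condition (6) is exactly (8).

*Step 2. The pieces.* Give each move a set $J\subset\{1,2\}$ according to the following table. Here $i$ is the counter named in the instruction and $i'$ is the other one.

| Instruction | First move | Second move |
|---|---|---|
| Increment | $\{i\}$ | $\{1,2\}$ |
| Test, zero outcome | $\{i\}$ | $\{i'\}$ |
| Test, positive outcome | $\emptyset$ | $\{i'\}$ |

Let $\Pi=P+\sum_{j\in J}b_jb_j^*$, which is an orthogonal projection. Fix a rational $\eta>0$ with $2\eta^2/\mu_1^2\le(1-\mu_1)/N$. We identify $y=(y_1,y_2)$ with $y_1b_1+y_2b_2$.

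For a first move from $s$, let $X=e_s+[0,\eta]^2$. If the move belongs to a test, restrict this set by $y_i=\eta$ for the zero outcome, and by $y_i\le q\eta$ for the positive outcome. For a second move from $s$, let $X=e_s+[0,\eta/\mu_1]^2$.

Set $c=G/M$, except that for the first move of a zero outcome we set

$$c=\frac{G+\theta\eta b_i}{M+\theta\eta^2(1+q)/2}. \tag{9}$$

In every case $\Pi c=c$, so $H=\|c\|^2\Pi$ satisfies (2). Also $\langle c,x\rangle\ge1$ on $X$. Thus each move has a regular piece. By (7), its slopes have the form

$$a=(G+\theta y')/M',\qquad y'\in[0,\eta/\mu_1]^2,\quad M'\ge M.$$

In case (9), and also when $J=\emptyset$, the only slope is $c$.

Put $\kappa=1-1/(2+2g)$. Add one flat piece, defined by

$$\langle c_\star,x\rangle=\kappa\sigma(x),\qquad X_\star=\{e_\star-ro+y:\ r\in[0,1],\ y\in[0,\eta]^2\}.$$

We verify (3). Let $a$ be a slope of a move from $s$. Let $x=e_u-ro+y$, where $u\ne s$, $r\in[0,1]$ and $y\in[0,\eta/\mu_1]^2$. We have

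$$\langle G,o\rangle=M-1+\frac{1-\mu}N,\qquad \theta\langle y',y\rangle<\frac{1-\mu}N\le\frac12.$$

Consequently $\langle G+\theta y',x\rangle<(1-r)(M-\frac12)\le(1-r)\kappa M$, and so

$$\langle a,x\rangle<\kappa(1-r)=\kappa\sigma(x).$$

This proves (3) on $X_\star$. With $r=0$, it proves (3) between moves from different labels. On the set of any move, $\langle c_\star,x\rangle=\kappa<1$.

It remains to compare the two first moves of a test. The vector $c$ of the positive outcome has inner product $1$ with every point of both sets. The inner product with (9) exceeds $1$ when $y_i=\eta$, and is less than $1$ when $y_i\le q\eta$. Hence (3) holds, and Lemma 2.2 supplies $A$ and $Q$.

*Step 3. The simulation.* By (1), $T=I-\theta\Pi$ near the set $X$ of a move. This linear map sends $e_s$ to $\mu e_t$, multiplies $y_j$ by $q$ for $j\in J$, and leaves $y_j$ unchanged for $j\notin J$.

Encode the label $s$ with counter values $n_1,n_2$ by

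$$e_s+\eta q^{n_1}b_1+\eta q^{n_2}b_2.$$

This point lies in the set of the correct first move. Its image, divided by $\mu_1$, lies in the set of the following second move. Since $\mu_1\mu_2=q$, the table shows that $q^{-1}T^2$ sends the encoding of a configuration to the encoding of its successor. Let $x^{(k)}$ encode the starting label with counter values $(k,0)$.

*Step 4. Perturbed starting points.* Under these linear maps, the relative errors in $y_1$ and $y_2$ do not change. We divide by $\mu$ after each move, and write the $E$-component as $\gamma e_s+\xi$ with $\xi\perp e_s$. A move changes $\gamma$ by $O(\|\xi\|)$. It replaces $\xi$ by $\Lambda\xi$, where $\Lambda:e_s^\perp\to e_t^\perp$ is $\mu^{-1}(I-\theta P)$ followed by orthogonal projection. Complements here are taken in $E$.

The map $I-\theta P$ has determinant $q$ on the invariant plane $W=\operatorname{span}\{e_s,e_t\}$, and equals $qI$ on $W^\perp$. Since $\|e_s\|=\|e_t\|$, the map $\Lambda$ sends $W\cap e_s^\perp$ to $W\cap e_t^\perp$ and multiplies lengths there by $q/\mu^2$. On $W^\perp$ it multiplies by the smaller number $q/\mu$.

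The composition of the two maps $\Lambda$ of an instruction therefore has norm at most $q^2/(\mu_1\mu_2)^2=1$. Equality would force the two planes $W$ to coincide, which Lemma 2.1(ii) excludes. There are finitely many instructions, so $\|\xi\|$ decays geometrically, uniformly over all runs.

Thus $\|\xi\|$ and $|\gamma-1|$ remain $O(\varepsilon)$. For a small $\varepsilon$, independent of $k$, induction shows that the normalized orbit stays in the neighbourhoods where the linear formulas hold. If the machine never halts, this proves (a).

Suppose that it halts after $m$ instructions. Then $w_{2m}=q^mx$, where $x$ is within $O(\varepsilon)$ of $e_\star+[0,\eta]^2$. The segment from $x$ to $x-\sigma(x)o$ is within $O(\varepsilon)$ of $X_\star$. The flat piece therefore gives

$$w_{2m+j}=q^m\big(x-(1-q^j)\sigma(x)o\big)\qquad(j\ge0).$$

The gradient never vanishes, because $\sigma(w_{2m+j})>0$. The limit is nonzero for small $\varepsilon$, because $e_\star\ne o$. This proves (b). $\square$

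In the second theorem, the origin is infeasible. The pull towards it drives the computation.

**Theorem 3.2** *Let $\rho\in(0,2)$ be rational and let $\alpha_n=1/(n+2)$. There are a rational matrix $A$, a rational polyhedral cone $Q_0$, a rational unit vector $z$ and a computable sequence of rational points $x^{(k)}$ with the following properties. The SFP with $Q=Az+Q_0$ has minimum norm solution $z$. For each $k$ and every $x_0$ in some neighbourhood of $x^{(k)}$,*

(a) *if $k\notin\mathcal K$, then Algorithm 2.1 never stops and $\|x_n-z\|=O(1/n)$;*

(b) *if $k\in\mathcal K$, then Algorithm 2.1 stops at a solution different from $z$.*

*Proof* In this proof, $f$ and $T$ refer to the cone $Q_0$. By homogeneity, the substitution $w_n=(n+1)(x_n-z)$ turns the algorithm into

$$w_{n+1}=Tw_n-z, \tag{10}$$

with the stopping test $\nabla f(w_n)=0$.

We shall choose, in this order, a large integer $m$, a small rational $\eta>0$ and a large integer $R$. All implied constants depend only on $\theta$.

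*Step 1. The moves.* We use four types of moves: *idle*, *halving*, *doubling* and *reset*. The last three act on a specified counter $i$.

Replace each increment by a halving move. Replace each test by $2m$ idle moves, leading to a label with two outgoing moves. The branch for the positive outcome consists of an idle move and a doubling move. The branch for the zero outcome consists of a reset and two doubling moves. All intermediate labels are new. Add two further labels, joined by an idle move in each direction.

Take a standard basis consisting of $b_0,b_1,b_2,b_3$ and one vector $\mathbf 1_s$ for each label. Let $E$ be spanned by $b_0$ and the vectors $\mathbf 1_s$. Put

$$z=-b_0,\qquad M=3/\theta,\qquad e_s=\mathbf 1_s+(M-1)b_0.$$

For a move from $s$ to $t$, let $G=e_s-e_t+b_0$. Then $\|G\|^2=3$, so (6) holds. Also $\langle G,e_u\rangle\le M-1$ for $u\ne s$. Define $H^0=\theta P+h\,bb^*$ by the following table.

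| Move | $h$ | $b$ |
|---|---|---|
| Idle | $0$ | $0$ |
| Halving | $3/2$ | $b_i$ |
| Doubling | $3$ | $b_i$ |
| Reset | $1$ | $b_i-\frac\eta4\mathbf 1_s$ |

Consider a point

$$x=e_s+\xi+y_1b_1+y_2b_2+y_3b_3,\qquad \xi\in E,\quad |y_1|,|y_2|\le2\eta,\quad |y_3-R|\le1, \tag{11}$$

with $\|\xi\|\le1$. Suppose that $\nabla f(x)$ is a positive multiple of $H^0x$. By (1),

$$Tx=x-\gamma H^0x,\qquad \gamma=\frac{\theta^2\|Px\|^2+\theta h\langle b,x\rangle^2}{\|\theta Px+h\langle b,x\rangle b\|^2}.$$

Here $\|Px\|\ge\sqrt3-1$. Hence $\gamma=1$ for an idle move, $\gamma=1+O(y_i^2)$ for halving and doubling, and $\gamma=1+O(\eta^2)$ for a reset.

It follows that $Tx+b_0$ has $E$-component $e_t+\xi^+$, where

$$\xi^+=(I-\theta P)\xi+O(\eta^2). \tag{12}$$

The error term is zero for an idle move. For halving, doubling and reset, respectively, the coordinate $y_i$ becomes

$$-\tfrac12y_i\big(1+O(y_i^2)\big),\qquad -2y_i\big(1+O(y_i^2)\big),\qquad \tfrac\eta4\big(1+O(\|\xi\|+\eta^2)\big). \tag{13}$$

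The remaining coordinates $y_j$ are unchanged.

On $E$, the map $I-\theta P$ fixes $v=e_s-G/\theta$ and multiplies $v^\perp$ by $q$. Consider two consecutive moves, meeting at the label $t$. Their vectors $v$ have the same positive $b_0$-coordinate $2/\theta-1$, but different $\mathbf 1_t$-coordinates $1/\theta$ and $1-1/\theta$. So they are not parallel. Their angle takes one of at most two values, according to whether the second move reverses the first.

The product of two consecutive maps $I-\theta P$ therefore has norm at most some $\lambda=\lambda(\theta)<1$ on $E$. Summing (12), we obtain a constant $B=B(\theta)\ge1$ such that, along any sequence of moves starting with $\|\xi\|\le\eta^2$,

$$\|\xi\|\le B\eta^2\ \text{ always},\qquad \|\xi\|\le\lambda^mB\eta^2\ \text{ at branching labels}. \tag{14}$$

*Step 2. The pieces for the moves.* For a move from $s$, let $X$ consist of the points (11) satisfying (14). At a branching label, impose also $y_i\le0.3\eta$ for the idle move and $|y_i-\eta|\le0.1\eta$ for the reset.

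For every move other than a reset, take $H=H^0/M$ and $c=G/M$. Then (2) follows from (7). For a reset, put

$$\bar x=e_s+\eta b_i,\qquad M_0=\langle H^0\bar x,\bar x\rangle=M+\tfrac9{16}\eta^2,\qquad M_1=M+\tfrac14\eta^2,$$

and take $H=M_0H^0/M_1^2$ and $c=H^0\bar x/M_1$. Here (2) is the Cauchy-Schwarz inequality for $H^0$.

For each of these regular pieces, $\langle c,x\rangle=1+O(\eta)$ on $X$. Its slopes are orthogonal to $b_3$ and equal $G/M+O(\eta)$. Hence a slope $a$ of a move from $s$ satisfies

$$\langle a,x\rangle\le1-1/M+O(\eta) \tag{15}$$

at every point of the form (11), (14) with a label other than $s$. This proves (3) between moves from different labels.

Now compare the two moves from a branching label. First let all vectors $\xi$ be zero, and write $y_i=\eta(\frac14+p)$. The slope of the idle move is then its vector $c$, which has inner product $1$ with the points of both sets. On the set of the reset, $p\ge0.65$, and the vector $c$ of the reset satisfies

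$$\langle c,x\rangle=\frac{M+\frac34p\eta^2}{M_1}=1+\frac{\eta^2}M\Big(\frac34p-\frac14\Big)+O(\eta^4).$$

The bracket exceeds $0.2$.

On the set of the idle move, $p\le0.05$. A slope $a$ of the reset, taken at a point with parameter $p'\ge0.65$, satisfies there

$$\langle a,x\rangle=\frac{M_0}{M_1}\cdot\frac{M+pp'\eta^2}{M+\frac34p'\eta^2}=1+\frac{\eta^2}M\Big(\frac5{16}-p'\Big(\frac34-p\Big)\Big)+O(\eta^4).$$

This bracket is less than $-0.1$.

By (14), restoring the vectors $\xi$ changes all these inner products by $O(\lambda^m\eta^2)$. Thus (3) holds between the two moves if $m$ is large and $\eta$ is small.

*Step 3. The pieces for halting.* For $\nu\ge0$, put $\ell=b_3-\nu b_0$. Let $\Sigma$ be the segment from

$$u_0=(1-\theta/2)b_3-(\theta/2)b_0$$

to its orthogonal projection on $\ell^\perp$. The inequalities

$$\langle b_0,x\rangle<0,\qquad \langle b_3+b_0,x\rangle<\beta\langle\ell,x\rangle\qquad(x\in\Sigma) \tag{16}$$

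hold for $\nu=0$ and $\beta=1$. By continuity, they hold for some rational $\nu>0$ and $\beta\in(0,1)$ depending only on $\theta$. Fix these values, and put $\kappa=1-1/(2M)$.

Add two flat pieces, with

$$c'=\kappa(b_3+b_0)/R,\qquad c''=\kappa\beta\ell/R.$$

The set $X'$ consists of the points (11) with $s=\star$ and $\|\xi\|\le B\eta^2$. The set $X''$ is the closed $\sqrt R$-neighbourhood of $R\Sigma$.

On $X'$ and on the sets of all moves,

$$\langle c',x\rangle=\kappa+O(1/R),\qquad \langle c'',x\rangle=\kappa\beta+O(1/R).$$

Together with (15), this gives (3) on those sets for large $R$.

On $X''$, (16) gives $\langle c',x\rangle<\langle c'',x\rangle$ for large $R$, and $\langle c'',x\rangle=O(1)$. Each slope $a$ of a move is bounded, is orthogonal to $b_3$, and has $\langle a,b_0\rangle\ge1/(2M)$. By (16), $\langle a,x\rangle\to-\infty$ uniformly on $X''$ as $R\to\infty$. Hence (3) holds for all the pieces, and Lemma 2.2 supplies $A$ and $Q_0$.

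*Step 4. The minimum norm solution.* If $Aw\in Q_0$, then $\langle\nabla f(x),w\rangle=\langle P_{Q_0^\circ}Ax,Aw\rangle\le0$ for every $x$. Apply this at $x=e_s+Rb_3$ for each of the two extra labels of Step 1. The two gradients sum to $2b_0/M$, so $\langle b_0,w\rangle\le0$. Thus every solution $z+w$ satisfies $\|z+w\|^2\ge1+\|w\|^2$, and $z$ is the minimum norm solution.

*Step 5. The simulation.* Let $s_0$ be the starting label, and put

$$x^{(k)}=z+e_{s_0}+\eta(-2)^{-k}b_1+\eta b_2+Rb_3.$$

Allow an error less than $\eta^2$ in the $E$-component, relative errors less than $0.01$ in $y_1,y_2$, and an error less than $1$ in $y_3$.

Regard a halving move as adding one to a counter, a doubling move as subtracting one, and a reset as setting the counter to two. The moves of Step 1 then implement the machine. We claim that (10) follows these moves, satisfies (14), and represents the counter values $n_i$ by

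$$y_i=\eta(-2)^{-n_i}(1+\zeta_i),\qquad |\zeta_i|<0.1. \tag{17}$$

Suppose that this holds up to some iteration. If $n_i=0$, then $|y_i-\eta|<0.1\eta$. If $n_i\ge1$, then $y_i<0.3\eta$. The current point therefore belongs to the set of the correct move. Formulas (12) and (13) apply, and (14) persists.

By (13), a reset makes $\zeta_i=O(\eta^2)$. A halving or doubling move from the value $n_i$ multiplies $1+\zeta_i$ by $1+O(\eta^24^{-n_i})$. By Lemma 2.1(iii), at most three such moves have started from any given value since the last reset of this counter, or since the beginning if there has been no reset. Their combined factor is $1+O(\eta^2)$, however long the run has been. So (17) persists for small $\eta$, and the claim follows.

If $k\notin\mathcal K$, then $\{w_n\}$ stays in the compact sets of the moves, where $\nabla f\ne0$. This proves (a).

If $k\in\mathcal K$, the orbit reaches $X'$. By (1) and (10), its next point is $Ru_0+O(1)$, which lies in $X''$. While $w_n\in X''$ and $\langle\ell,w_n\rangle>0$, we have

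$$w_{n+1}=w_n-\theta\frac{\langle\ell,w_n\rangle}{\|\ell\|^2}\ell+b_0,\qquad \langle\ell,w_{n+1}\rangle=q\langle\ell,w_n\rangle-\nu.$$

Under this recursion, $\langle\ell,w_n\rangle$ decreases and enters $(-\nu,0]$ after $O(\log R)$ steps. The component orthogonal to $\ell$ changes by at most $1$ in each step. All these points are thus within $O(\log R)$ of $R\Sigma$, and so lie in $X''$ for large $R$. At the last one, $\nabla f(w_n)=0$, while $w_n\ne0$ by (16). This proves (b). $\square$

The two theorems have the following consequences.

**Corollary 3.1** *Let $\rho\in(0,2)$ be rational.*

(i) *For the SFP of Theorem 3.1 and any admissible $\{\alpha_n\}$, no algorithm decides, given a rational $x_0$, whether Algorithm 2.1 converges linearly.*

(ii) *For the SFP of Theorem 3.2 and $\alpha_n=1/(n+2)$, no algorithm decides, given a rational $x_0$, whether Algorithm 2.1 stops. Nor does any algorithm decide whether its final point or limit is the minimum norm solution.*

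(iii) *In the setting of* (ii), *for every computable $F:\mathbb N\to\mathbb N$ there are infinitely many $k$ such that the run from $x^{(k)}$ stops, but only after more than $F(k)$ iterations.*

*Proof* Since $\alpha_n\to0$, we have $\pi_n^{1/n}\to1$. So convergence in Theorem 3.1 is linear exactly when $k\notin\mathcal K$, which gives (i). Part (ii) follows directly from Theorem 3.2. If (iii) failed, we could decide $\mathcal K$, apart from finitely many inputs, by performing $F(k)$ iterations in rational arithmetic. $\square$

Finally, we show that these conclusions fail for a short constant step. The following class of problems contains both examples.

**Theorem 3.3** *Let the input consist of a rational matrix $A$, a rational polyhedral cone $Q_0$, rational vectors $z,x_0$, and a rational $\tau>0$ with $\tau\|A\|^2<1$. Suppose that $z$ is the minimum norm solution of the SFP with $Q=Az+Q_0$. Then the following questions are decidable:*

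(a) *for $z=0$ and admissible $\{\alpha_n\}$, whether Algorithm 2.2 produces an infinite sequence that converges linearly to $0$;*

(b) *for $\alpha_n=1/(n+2)$, whether Algorithm 2.2 stops.*

*Proof* Use the substitution $x_n=\pi_nw_n$ in (a), and $w_n=(n+1)(x_n-z)$ in (b). Both give

$$w_{n+1}=Sw_n-z,\qquad S=I-\tau\nabla f,$$

where $f$ refers to $Q_0$. We continue this recursion even if the stopping test is met.

The faces of $Q_0$ yield a computable finite cover of $\mathbb R^d$ by rational polyhedral cones $\Omega$. On each of them, $S$ equals $S_\Omega=I-\tau A^*\Pi_\Omega A$ for a rational orthogonal projection $\Pi_\Omega$. The spectrum of $S_\Omega$ lies in $(0,1]$. Also $\frac12\|\cdot\|^2-\tau f$ is convex, because $\nabla f$ is $\|A\|^2$-Lipschitz. Hence $S\in\mathcal S$.

By the minimality of $z$ and Farkas' lemma, $-z=A^*u$ for some $u\in Q_0^\circ$. Thus $\langle z,w\rangle\ge-\|u\|\sqrt{2f(w)}$, and $\tau f+\langle z,\cdot\rangle$ is bounded below. A quadratic function that is bounded below on a polyhedron attains its infimum there [19], so this convex function has a minimizer.

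The recursion is the gradient method with unit step for this function, whose gradient is $1$-Lipschitz. Hence $w_n$ converges to a minimizer $w^*$ [16]. By (5) and Lemma 2.3,

$$w_n=w^*+\sum_jr_j^nv_j\quad\text{for all large }n,$$

with $r_j>0$. Every linear functional therefore has eventually constant sign along the orbit. In particular, the orbit eventually stays in one cone $\Omega$.

For a given pair $(n,\Omega)$, consider the orbit of $w_n$ under the affine map $w\mapsto S_\Omega w-z$. After $m$ steps, a rational linear functional takes a value of the form

$$a+bm+\sum_jc_j\lambda_j^m,$$

with real algebraic coefficients and distinct algebraic $\lambda_j\in(0,1)$, all of which can be computed. The dominant nonzero term gives a computable index beyond which the sign is constant. We can therefore decide whether this affine orbit stays in $\Omega$ forever.

Enumerate the pairs $(n,\Omega)$ until one passes this test. The search ends, and gives an explicit formula for the rest of the true orbit. The same sign computation, applied to the coordinates of $\nabla f$, decides whether the stopping test is ever met. This settles (b).

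The formula also decides whether $w^*=0$. In case (a), if $w^*=0$, then $w_n$ and $x_n$ converge linearly to $0$. If $w^*\ne0$, then $\|x_n\|^{1/n}\to1$. This settles (a). $\square$

## 4 Concluding remarks

The strong convergence theorem of [5] cannot be refined into an effective description of the runs that converge linearly, or of the runs that stop. This is already so for rational polyhedral problems in a fixed finite dimension. The results concern the exact long-run behaviour of the iterates, and do not say that the minimum norm solution is hard to approximate.

Theorem 3.1 allows $\alpha_n=0$, and so also covers the unanchored method of [3]. With $\rho=1$, it shows that for Polyak's gradient method on one convex, piecewise quadratic $C^1$ function, it is undecidable whether a given rational starting point leads to the minimizer of least norm.

Our constructions are stable under small changes of the starting point, but we make no claim about rounding errors committed at every step. We have not tried to minimize the dimension. We leave open whether undecidability persists when $Q$ is an orthant or a single point, and whether Theorem 3.3 extends to the whole range $\tau<2/\|A\|^2$.
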